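# Limits of the LPV to LFR transformation for polytopic models: minimality, NP-hardness and Unique-Games hardness of beating the factor two

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Affine Linear Parameter-Varying (ALPV) model with unconstrained scheduling variables can be turned into a minimal Linear Fractional Representation (LFR) by state reduction and rank factorizations. We determine how much of this survives for polytopic models, whose $N$ scheduling variables are nonnegative and sum to one, when the LFR has one repeated scalar block per variable. We show that (i) a smallest LFR can be computed in polynomial time for $N\le 3$, (ii) the problem is NP-hard for every fixed $N\ge4$, and (iii) eliminating the best variable before factorizing gives at most twice the smallest dimension. Our main result is that, when $N$ is part of the input, no polynomial-time algorithm achieves a constant factor below two, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The latter assumption alone excludes every factor below $3/2$.

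## I. INTRODUCTION

LFR-based controller design starts by pulling the scheduling variables of a plant into a block-diagonal feedback loop. The size of this loop determines the size of the scaling matrices and, in standard gain-scheduling methods, that of the controller. A small LFR is therefore desirable.

For affine dependence, Alkhoury, Petreczky and Mercère [1] showed how to get a minimal one. It suffices to take a minimal ALPV model and factorize each coefficient matrix with full rank. The resulting LFR is minimal, and the input-output behavior determines it up to isomorphism.

Their scheduling variables range over a whole Euclidean space. Many affine models are instead given as convex combinations of $N$ vertex systems, so that the variables satisfy $p_1+\dots+p_N=1$. Switched systems satisfy the same relation. One can eliminate a variable and then apply [1], but an LFR that uses all $N$ variables may be much smaller. Since only one linear relation has been added, one might expect a refinement of the factorization to recover minimality.

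In this paper, we show that such a refinement exists for three vertices, and that the problem is NP-hard from four vertices on. We then turn to approximation. Eliminating the best variable loses at most a factor of two. We prove that no polynomial-time method guarantees a better constant for all $N$, assuming the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The lower bounds allow LFRs with additional states and with feedthrough between the scheduling channels. The scheduling variables themselves are kept as given, as in [1].

**Related work.** The results of [1] were extended in [2] to models that are affine in nonlinear functions of the scheduling variables. There, these functions and the constant $1$ are assumed to be linearly independent, and dependent ones are removed by choosing a basis. We study the cost of that step for the relation $\sum p_i=1$.

Our problem reduces to finding a median of matrices for the distance $\operatorname{rank}(A-B)$. Such medians were studied in comparative genomics, where [3] gives a $4/3$-approximation for three matrices and [4] gives an exact algorithm for three orthogonal matrices. We know of no earlier exact algorithm for three arbitrary real matrices, and of no earlier hardness result for the unconstrained rank median. If arbitrary new scheduling variables are allowed, one meets tensor rank instead, which is understood for pencils [5] and NP-hard in general [6]. The factor $2-2/N$ obtained by choosing the best input point is folklore for medians in any metric. For the Ulam metric, where the median is NP-hard [7], a constant below two is achievable [8]. Our approximation lower bounds start from the hardness of linear equations over the reals [9], [10].

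**Outline of the paper.** Section II defines the models and formulates the questions. Section III states the results, and Section IV concludes. All proofs are in the Appendix.

## II. THE FORMAL SETUP: POLYTOPIC MODELS AND THEIR LFRs

### A. Polytopic LPV systems

A *polytopic model* $\Sigma$ with $N\ge2$ vertices is a system

$$
\begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix}=\sum_{i=1}^N p_i(t)S_i\begin{bmatrix}x(t)\\ u(t)\end{bmatrix},\qquad
S_i=\begin{bmatrix}A_i&B_i\\ C_i&D_i\end{bmatrix},\tag{1}
$$

where $x(t)\in\mathbb R^{n_x}$, $x(0)=0$, and $p(t)$ lies in the simplex $\mathbb P=\{p\ge0:\sum_i p_i=1\}$. It is *minimal* if no polytopic model with fewer states has the same input-output map.

The responses to scheduling signals with values in the vertices $e_1,\dots,e_N$ of $\mathbb P$ determine all Markov parameters $D_i$ and $C_jA_{i_r}\cdots A_{i_1}B_i$. Hence they determine the whole input-output map, and the realization theory of [11], recalled in [1], applies:

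- A model is minimal if and only if it is span-reachable and observable.
- Restricting to the reachable span and factoring out the unobservable subspace gives an equivalent minimal model.
- Equivalent minimal models are isomorphic.

Consequently, if $\Sigma$ is minimal and a model with vertex matrices $S_i'$ and $n_x'$ states has the same Markov parameters, then $n_x'\ge n_x$ and there are matrices $\Pi,J$ with

$$
S_i=\operatorname{diag}(\Pi,I)\,S_i'\,\operatorname{diag}(J,I),\qquad i=1,\dots,N.\tag{2}
$$

Our hard instances all have the form

$$
x(t+1)=\sum_{i=1}^Np_i(t)A_ix(t)+u(t),\qquad y(t)=x(t).\tag{3}
$$

Such models are always minimal.

### B. LFR models

An *LFR* with $n_0$ states and scheduling blocks of sizes $n_1,\dots,n_N\ge0$ is a system

$$
\begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix}=X\begin{bmatrix}x(t)\\ u(t)\end{bmatrix}+Pw(t),\qquad
z(t)=Q\begin{bmatrix}x(t)\\ u(t)\end{bmatrix}+Rw(t),
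$$

with real matrices, closed by $w(t)=\Delta(p(t))z(t)$, where $\Delta(p)=\operatorname{diag}(p_1I_{n_1},\dots,p_NI_{n_N})$. Its *dimension* is $n_0+n_1+\dots+n_N$. The LPV-LFRs of [1] are those with $R=0$.

**Definition 1.** An LFR *represents* $\Sigma$ if $I-R\Delta(p)$ is invertible for all $p\in\mathbb P$ and, from the zero state, it produces the output of $\Sigma$ for every input and every $\mathbb P$-valued scheduling signal. We denote by $\nu(\Sigma)$ the least dimension of such an LFR. An LFR attaining it is a *minimal representation* of $\Sigma$.

In [1], an LFR is compared only with LFRs having the same formal power series in noncommuting block variables. We call an LFR that is minimal in this sense *formally minimal*.

### C. Transforming polytopic models to LFRs

For any matrix $X$ of the size of $S_i$, we have

$$
\sum_ip_iS_i=X+\sum_ip_i(S_i-X)\qquad\text{on }\mathbb P .
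$$

The Matrix Full Rank (MR) factorization of [1] can be applied to the right-hand side.

**Definition 2.** Choose full rank factorizations $S_i-X=P_iQ_i$. We denote by $\mathcal M(X)$ the LFR with nominal matrix $X$, $P=[P_1,\dots,P_N]$, $Q=[Q_1^\top,\dots,Q_N^\top]^\top$ and $R=0$.

The LFR $\mathcal M(X)$ represents $\Sigma$, and its dimension is $n_x+\sum_i\operatorname{rank}(S_i-X)$. Choosing $X=S_j$ amounts to eliminating $p_j$.

### D. Failure of minimality: motivating example

**Example 1.** In (3), let $n_x=N\ge3$ and $A_i=\frac12(I-e_ie_i^\top)$. Then

$$
\dim\mathcal M(0)=N+2N^2,\qquad \dim\mathcal M(S_j)=3N-2,\qquad
\dim\mathcal M\left(\begin{bmatrix}I/2&I\\ I&0\end{bmatrix}\right)=2N .
$$

Each of these LFRs is the MR factorization of a minimal ALPV model, so each is formally minimal by [1, Theorem 4]. They all represent $\Sigma$. Thus the scheduled behavior no longer determines the formal one, and reachability and observability reductions cannot lead from the larger LFRs to the smaller.

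### E. Problem formulation

The example raises three questions.

1. Is some $\mathcal M(X)$ always a minimal representation, and how much is lost by eliminating a variable?
2. For which $N$ can a minimal representation be computed efficiently?
3. Can an efficient transformation guarantee a better constant factor than elimination?

In all statements on complexity, the matrices $S_i$ are rational and encoded in binary.

## III. MINIMAL REPRESENTATIONS OF POLYTOPIC MODELS: CHARACTERIZATION, COMPLEXITY AND APPROXIMATION

Define the *rank median cost*

$$
\mu(S_1,\dots,S_N)=\min_X\sum_{i=1}^N\operatorname{rank}(S_i-X),
$$

where $X$ ranges over real matrices. It answers the first question.

**Theorem 1 (Dimension of a minimal representation).** Let $\Sigma$ be a minimal polytopic model.

1. $\nu(\Sigma)=n_x+\mu(S_1,\dots,S_N)$, and $\mathcal M(X)$ is a minimal representation for every minimizer $X$.
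2. $\min_j\dim\mathcal M(S_j)\le(2-2/N)\,\nu(\Sigma)$.

In particular, neither additional states nor a nonzero $R$ can reduce the dimension, and elimination is optimal for two vertices.

For three vertices, the minimum can be found explicitly. Let $S_1,S_2,S_3$ have $\ell$ columns, and put

$$
Z_0=\bigcap_{i<j}\ker(S_i-S_j),\qquad Z=\sum_{i<j}\ker(S_i-S_j),
$$

$$
\mathcal S=\{(v_1,v_2)\in\mathbb R^\ell\times\mathbb R^\ell: S_1v_1+S_2v_2=S_3(v_1+v_2)\}.
$$

Let $r$ be the largest number of pairs in $\mathcal S$ whose $2r$ vectors are linearly independent modulo $Z$.

**Theorem 2 (Three vertices).** We have

$$
\mu(S_1,S_2,S_3)=2\ell-\dim Z_0-\dim Z-r .
$$

A minimal representation of a polytopic model with three vertices can be computed in deterministic polynomial time.

Unless $\mathrm P=\mathrm{NP}$, this is the last tractable case.

**Theorem 3 (Four or more vertices).** Fix $N\ge4$. It is NP-hard to decide whether a model of the form (3), with $N$ vertices and $n$ states, satisfies $\nu(\Sigma)\le n+Nn/2$.

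It remains to answer the third question. An *$\alpha$-approximation* is a polynomial-time algorithm, possibly randomized, that returns a number in $[\nu(\Sigma),\alpha\nu(\Sigma)]$ with probability at least $2/3$. Any polynomial-time transformation that produces a representation of dimension at most $\alpha\nu(\Sigma)$ gives one.

The UGC [12] concerns systems of constraints $x_i=\pi_{ij}(x_j)$, where the $\pi_{ij}$ are permutations of a finite alphabet. It asserts that for every $\varepsilon>0$ there is an alphabet for which it is NP-hard to distinguish systems in which a fraction $1-\varepsilon$ of the constraints can be satisfied from those in which at most a fraction $\varepsilon$ can.

**Theorem 4 (Main result).** Suppose that, for a constant $\alpha$, there is an $\alpha$-approximation for all models of the form (3), with $N$ part of the input.

1. If $\alpha<3/2$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
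2. If $\alpha<2$ and the UGC holds, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

Combining this with Theorem 1 gives the exact threshold.

**Corollary 1.** Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The smallest constant $\alpha$ for which a polynomial-time transformation represents every polytopic model $\Sigma$ in dimension at most $\alpha\nu(\Sigma)$ is $2$. It is achieved by minimizing the model, eliminating the best variable, and applying the MR factorization.

The proof of Theorem 4 encodes an equation $x_1x_2=\beta$ as the singularity of

$$
\begin{bmatrix}0&1\\ \beta&0\end{bmatrix}-\begin{bmatrix}x_1&0\\0&x_2\end{bmatrix}.
$$

An almost satisfiable system of such equations gives a diagonal nominal matrix that almost halves every rank. The difficulty is that the nominal matrix is free, so its off-diagonal entries might lower the ranks without solving any equations. We exclude this by conjugating the vertices with random matrices that commute with all the intended diagonal solutions.

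**Remark 1 (Switched and stable systems).** The lower bound in Theorem 1 uses only vertex-valued scheduling signals. All four theorems therefore also hold for switched systems, with $\mathbb P$ replaced by $\{e_1,\dots,e_N\}$. Multiplying all $A_i$ in (3) by one nonzero scalar does not change $\nu$. Hence Theorems 3 and 4 remain true for models with $\|A_i\|<1$, which are quadratically stable.

## IV. CONCLUSION

Under the single relation $\sum p_i=1$, the minimal LFR problem becomes a rank median problem. It is solvable in polynomial time up to three vertices and NP-hard from four on. The MR factorization of [1], applied after the best elimination, stays within a factor of two of the minimum. This constant is optimal under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The reduction behind this bound is randomized and uses a growing number of vertices, so the best factor for a fixed $N\ge4$ remains open.

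## APPENDIX: PROOFS

### Proof of Theorem 1

**1)** Definition 2 gives $\nu(\Sigma)\le n_x+\mu$. Conversely, let an LFR with matrices $X',P,Q,R$ and sizes $n_0,\dots,n_N$ represent $\Sigma$. Its system matrix at $p=e_i$ is

$$
S_i'=X'+P\Delta(e_i)\bigl(I-R\Delta(e_i)\bigr)^{-1}Q,
$$

so $\operatorname{rank}(S_i'-X')\le n_i$. The model with vertices $S_i'$ has the same Markov parameters as $\Sigma$. Thus $n_0\ge n_x$ and (2) holds. For $X=\operatorname{diag}(\Pi,I)X'\operatorname{diag}(J,I)$ we get $\operatorname{rank}(S_i-X)\le n_i$. Summing over $i$ proves the claim.

**2)** Let $X$ be a minimizer and put $r_i=\operatorname{rank}(S_i-X)$. Then

$$
\frac1N\sum_j\sum_{i\ne j}\operatorname{rank}(S_i-S_j)\le\frac1N\sum_j\sum_{i\ne j}(r_i+r_j)=\Bigl(2-\frac2N\Bigr)\mu .
$$

Some $j$ does at least as well as this average, and $n_x\le(2-2/N)n_x$. ∎

For a model (3) with $n$ states, it follows that

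$$
\nu(\Sigma)=n+\mu(A_1,\dots,A_N).\tag{4}
$$

Indeed, passing to the upper left block cannot increase ranks, and the other blocks of $X$ can be set equal to those shared by all $S_i$.

### Proof of Theorem 2

For a matrix $X$, put $K_i=\ker(S_i-X)$ and $\kappa(X)=\sum_i\dim K_i$. The cost of $X$ is $3\ell-\kappa(X)$, so we must show that

$$
\max_X\kappa(X)=\ell+\dim Z_0+\dim Z+r.\tag{5}
$$

*Construction.* Take a basis of $Z_0$, and extend it to a basis of $Z$ with vectors from the kernels $\ker(S_i-S_j)$. Add $r$ pairs from $\mathcal S$ that are independent modulo $Z$, and complete to a basis of $\mathbb R^\ell$. Define $X$ on this basis as follows:

- $Xv=S_iv$ for a vector taken from $\ker(S_i-S_j)$;
- $Xv_1=S_1v_1$ and $Xv_2=S_2v_2$ for a pair, so that also $v_1+v_2\in K_3$;
- $Xv=S_1v$ for all other basis vectors.

Each basis vector of $Z_0$ contributes $3$ to $\kappa(X)$, each further basis vector of $Z$ at least $2$, each pair at least $3$, and each remaining vector at least $1$. This proves "$\ge$" in (5).

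*Upper bound.* Let $X$ be arbitrary. We use the classification of triples of subspaces, which is the case $D_4$ of [13]. It states that $\mathbb R^\ell$ is a direct sum of lines and planes such that each $K_i$ is the sum of its intersections with the summands, and each plane meets $K_1,K_2,K_3$ in three distinct lines.

Suppose that there are $b$ planes, and that $a$ of the line summands lie in at least two of the $K_i$. These $a$ lines lie in $Z$, and those contained in all three $K_i$ lie in $Z_0$. Hence

$$
\kappa(X)\le\ell+\dim Z_0+a+b .
$$

Each plane has a basis $v_1\in K_1$, $v_2\in K_2$ with $v_1+v_2\in K_3$, so that $(v_1,v_2)\in\mathcal S$.

The planes are independent modulo the span of the $a$ lines. Enlarge this span to $Z$, one vector at a time. If the new vector lies in the sum of the current span and the remaining planes, discard one plane in which it has a nonzero component. The remaining planes are then independent modulo the enlarged span. At most $\dim Z-a$ planes are discarded, so $r\ge b-(\dim Z-a)$. This proves (5).

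*Computation.* For $s=(v_1,v_2)\in\mathcal S$, let $\omega(s)=\bar v_1\wedge\bar v_2$, where bars denote classes in $\mathbb R^\ell/Z$. A family of pairs is independent modulo $Z$ exactly when the exterior product of their images under $\omega$ is nonzero.

Let $s_1,\dots,s_d$ be a rational basis of $\mathcal S$. Since $\omega$ is quadratic, each $\omega(s)$ is a linear combination of the $\omega(s_i)$ and $\omega(s_i+s_j)$. Expanding a nonzero product of $r$ factors shows that the maximum $r$ is attained by pairs from the finite list $\{s_i\}\cup\{s_i+s_j\}$.

Selecting from a list of pairs of rational vectors as many pairs as possible with linearly independent union is the linear matroid parity problem. It is solvable in polynomial time [14]. Minimizing $\Sigma$ beforehand, and constructing $X$ and $\mathcal M(X)$ afterwards, require only rational linear algebra. ∎

### Proof of Theorem 3

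The following problem is NP-complete [15]. There are $m$ variables and $m$ clauses. Each clause is a set of four variables, and each variable belongs to four clauses. The question is whether some set $T$ of variables meets every clause in exactly two elements. Call such a set a *solution*.

*Construction.* The incidence graph is bipartite and $4$-regular, so we can properly color its edges with colors $1,\dots,4$ in polynomial time. Put $n=2m$ and view $\mathbb R^n$ as a sum of $m$ coordinate planes. If the edge of color $c$ at variable $j$ leads to clause $l$, let $g_{j,c}\in\mathbb R^n$ be the vector $(1,c)$ in the $l$-th plane. Any two of the four vectors in one plane are independent. Therefore

$$
T\text{ is a solution}\iff (g_{j,c})_{j\in T,\ 1\le c\le4}\text{ is a basis of }\mathbb R^n.\tag{6}
$$

Define $E,F\in\mathbb Z^{n\times n}$ by letting $E$ send the two basis vectors of the $j$-th plane to $g_{j,1},g_{j,2}$, and $F$ send them to $g_{j,3},g_{j,4}$. Every clause has one edge of each color, so $E$ is invertible. Put

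$$
\Lambda_i=(i-1)I\quad(1\le i<N),\qquad \Lambda_N=\bigoplus_{j=1}^m\begin{bmatrix}0&-j\\ j&0\end{bmatrix}.
$$

The polynomial $\prod_i\det(E+\tau F\Lambda_i)$ in $\tau$ has degree at most $nN$ and is nonzero at $0$. Choose $\tau\in\{1,\dots,nN+1\}$ that is not a root, and set

$$
A_i=\Lambda_i(E+\tau F\Lambda_i)^{-1}.
$$

By (4), it suffices to show that $\mu(A_1,\dots,A_N)\le Nm$ if and only if a solution exists.

*Reformulation.* Let $\pi(a,b)=Ea+\tau Fb$ and $\Phi(a,b)=(\pi(a,b),b)$. The map $\Phi$ is invertible on $\mathbb R^n\times\mathbb R^n$, and it sends $V_i=\{(a,\Lambda_ia):a\in\mathbb R^n\}$ onto the graph of $A_i$. The assignment $X\mapsto L=\Phi^{-1}(\operatorname{graph}X)$ is a bijection from $n\times n$ matrices to the subspaces $L$ that $\pi$ maps isomorphically onto $\mathbb R^n$. Moreover,

$$
\operatorname{rank}(A_i-X)=n-\dim(L\cap V_i).
$$

For $i\ne j$, the matrix $\Lambda_i-\Lambda_j$ is invertible. So $V_i\cap V_j=0$, and $\dim(L\cap V_i)+\dim(L\cap V_j)\le n$. Summing over pairs shows that every $X$ costs at least $Nm$. Equality requires every pair inequality to be tight, and thus holds exactly when

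$$
\dim(L\cap V_i)=m\qquad\text{for all }i.\tag{7}
$$

*From (7) to a solution.* Write $L\cap V_i=\{(a,\Lambda_ia):a\in U_i\}$, where $\dim U_i=m$. Counting dimensions gives

$$
L=(L\cap V_1)\oplus(L\cap V_2)=\{(a+b,b):a\in U_1,\ b\in U_2\}.
$$

Since $N\ge4$, we have $\Lambda_3=2I$. For $v\in U_3$, the relation $(v,2v)\in L$ gives $v\in U_1\cap U_2$. Hence $U_1=U_2=U_3=:U$ and $L=U\times U$.

The space $U_N=\{a\in U:\Lambda_Na\in U\}$ has dimension $m$, so $U$ is $\Lambda_N$-invariant. The eigenvalues $\pm j\sqrt{-1}$ of $\Lambda_N$ are simple. Thus $U$ is the sum $U_T$ of the coordinate planes indexed by some set $T$. Since $\pi$ maps $U_T\times U_T$ isomorphically onto $\mathbb R^n$ and $\tau\neq0$, (6) shows that $T$ is a solution.

*From a solution to (7).* If $T$ is a solution, then by (6) the map $\pi$ sends $L=U_T\times U_T$ isomorphically onto $\mathbb R^n$. In particular, $\dim U_T=m$. All $\Lambda_i$ leave $U_T$ invariant, so (7) holds. ∎

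### Proof of Theorem 4

We take $k=3$ for part 1. For part 2 we take $k=2$ and assume the UGC. In both cases $\alpha<k/(k-1)$.

**Step 1: product equations.** We use the following theorem of O'Donnell, Wu and Zhou [9]. The case $k=3$ goes back to Guruswami and Raghavendra [10].

> For every $\varepsilon>0$ there is a constant $q$ for which the following problem is NP-hard (for $k=2$, assuming the UGC). Given a list of equations $\sum_{s=1}^k\sigma_s\xi_{i_s}=c$, with signs $\sigma_s=\pm1$ and integers $|c|\le q$, distinguish the case where an integer assignment satisfies at least a fraction $1-\varepsilon$ of them from the case where no real assignment satisfies more than a fraction $\varepsilon$.

As usual, weights on the equations have been replaced by repetitions, at an arbitrarily small loss in $\varepsilon$.

A *product system* is a list of equations

$$
x_{v(e,1)}\cdots x_{v(e,k)}=\beta_e,\qquad e=1,\dots,m,\tag{8}
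$$

each involving $k$ distinct variables and a nonzero rational $\beta_e$. Its *value* is the largest fraction of equations satisfied by a real assignment.

**Lemma 1.** For every $\eta>0$, it is NP-hard (for $k=2$, assuming the UGC) to distinguish product systems of value at least $1-\eta$ from those of value at most $\eta$.

*Proof.* Start from the linear problem above, with $\varepsilon\le1/4$. Call an equation *degenerate* if a variable occurring in it cancels. Such an equation depends on at most one variable, so the largest number of simultaneously satisfiable degenerate equations can be computed in polynomial time.

Suppose that degenerate equations make up more than a fraction $2\varepsilon$ of the list. Then this number exceeds a fraction $\varepsilon$ of the list in the first case and does not in the second, so the instance is decided. Otherwise, delete the degenerate equations. This replaces $\varepsilon$ by at most $2\varepsilon$.

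Introduce variables $x(i,s,\sigma)$, and replace each remaining equation by $\prod_sx(i_s,s,\sigma_s)=2^c$. If $\xi$ satisfies a linear equation, then $x(i,s,\sigma)=2^{\sigma\xi_i}$ satisfies its replacement.

Conversely, given $x$, put $y=\log_2|x|$, with $y=0$ where $x=0$. Independently for each $i$, draw $\theta\in\{-1,0,1\}^k$ uniformly and set

$$
\xi_i=\frac{\sum_{s:\theta_s\ne0}y(i,s,\theta_s)}{\sum_s\theta_s},
$$

or $\xi_i=0$ if the denominator vanishes. Consider a product equation satisfied by $x$. With probability at least $3^{-9}$, for every variable of the original equation, the vector $\theta$ records exactly the positions and signs with which it occurs. In that event,

$$
\sum_s\sigma_s\xi_{i_s}=\sum_sy(i_s,s,\sigma_s)=c.
$$

So in the second case the product system has value at most $2\cdot3^9\varepsilon$. Taking $\varepsilon$ small proves the lemma. ∎

**Step 2: from equations to ranks.** Fix a product system (8). According as $k=2$ or $k=3$, let

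$$
H(w)=\begin{bmatrix}0&w_1\\ w_2&0\end{bmatrix}\qquad\text{or}\qquad
H(w)=\begin{bmatrix}0&w_1&0\\ 0&0&w_2\\ w_3&0&0\end{bmatrix},
$$

and put $W_e=H(1,\dots,1,\beta_e)$. Then

$$
\det\bigl(\operatorname{diag}(x_1,\dots,x_k)-W_e\bigr)=x_1\cdots x_k-\beta_e.\tag{9}
$$

For a vector $h=(h_1,\dots,h_m)$ of positive integers, let $W(h)$ be block diagonal with $h_e$ copies of each $W_e$. Its rows and columns are indexed by triples $(e,t,s)$ with $1\le t\le h_e$ and $1\le s\le k$. The *label* of $(e,t,s)$ is the variable $v(e,s)$. Let $\mathcal G(h)$ be the group of invertible real matrices whose entries vanish whenever the row and the column have different labels.

The next lemma is the main step. It places no restriction on $X$.

**Lemma 2.** For every $h$ and every real matrix $X$ of the size of $W(h)$, there are $G\in\mathcal G(h)$ and a simultaneously satisfiable set $T$ of equations such that

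$$
\operatorname{rank}\bigl(W(h)-G^{-1}XG\bigr)\ge k\sum_{e\notin T}(h_e-1).
$$

*Proof.* We use induction on $\sum_eh_e$. For each variable $v$, choose an index with label $v$, and let $x_v$ be the diagonal entry of $X$ at that index. If $x$ satisfies every equation with $h_e\ge2$, let $T$ consist of these equations. The claimed bound is then zero. This case includes the base of the induction.

Otherwise, fix an equation $e$ with $h_e\ge2$ that $x$ violates. For $G\in\mathcal G(h)$, let $Y(G)=(y_{ij})$ be the principal $k\times k$ block of $G^{-1}XG$ on the indices $(e,h_e,1),\dots,(e,h_e,k)$. These indices have distinct labels. Hence some permutation matrix $G_0\in\mathcal G(h)$ puts the numbers $x_{v(e,s)}$ on the diagonal of this block, and

$$
y_{11}\cdots y_{kk}\ne\beta_e\qquad\text{for }Y(G_0).\tag{10}
$$

*Claim: $W_e-Y(G)$ is invertible for some $G\in\mathcal G(h)$.*

Suppose not. The group $\mathcal G(h)$ contains all invertible diagonal matrices, and the diagonal conjugates of $W_e$ are exactly the matrices $H(w)$ with $w_1\cdots w_k=\beta_e$. So for every $G\in\mathcal G(h)$,

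$$
\det\bigl(Y(G)-H(w)\bigr)=0\qquad\text{whenever }w_1\cdots w_k=\beta_e.\tag{11}
$$

For $k=2$, this determinant equals $\det Y(G)-\beta_e+y_{21}w_1+y_{12}\beta_e/w_1$. Thus $y_{12}=y_{21}=0$ and $y_{11}y_{22}=\beta_e$, contradicting (10).

For $k=3$, the determinant equals

$$
\begin{aligned}
&y_{11}y_{22}y_{33}+y_{13}y_{21}y_{32}+(y_{12}-w_1)(y_{23}-w_2)(y_{31}-w_3)\\
&\quad-y_{33}y_{21}(y_{12}-w_1)-y_{11}y_{32}(y_{23}-w_2)-y_{22}y_{13}(y_{31}-w_3).
\end{aligned}
$$

On the surface $w_1w_2w_3=\beta_e$, the functions $1,w_1,w_2,w_3,w_1w_2,w_1w_3,w_2w_3$ are nonzero multiples of distinct Laurent monomials in $w_1,w_2$. They are therefore linearly independent. In (11), the coefficients of the last three give $y_{31}=y_{23}=y_{12}=0$. The coefficients of $w_1$ and $1$ then give, for every $G$,

$$
y_{33}y_{21}=0,\qquad y_{11}y_{22}y_{33}+y_{13}y_{21}y_{32}=\beta_e.\tag{12}
$$

By (10) and (12), the block $Y(G_0)$ has $y_{21}\ne0$, and hence $y_{33}=0$.

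Since $h_e\ge2$, at least two indices have label $v(e,1)$. So there is a nonzero vector $u$, supported on the indices with this label, such that the $(e,h_e,2)$ coordinate of $G_0^{-1}XG_0u$ vanishes. Choose $G_1\in\mathcal G(h)$ that has $u$ as its column $(e,h_e,1)$ and is the identity on all other labels. Then $Y(G_0G_1)$ has $y_{21}=0$ and still has $y_{33}=0$. Now (12) gives $\beta_e=0$, a contradiction. The claim is proved.

Take $G$ as in the claim, and let $h'$ be $h$ with $h_e$ decreased by one. List the $k$ distinguished indices first, so that

$$
W(h)=\begin{bmatrix}W_e&0\\0&W(h')\end{bmatrix},\qquad
G^{-1}XG=\begin{bmatrix}Y&X_{12}\\ X_{21}&X_{22}\end{bmatrix}.
$$

Put $X'=X_{22}+X_{21}(W_e-Y)^{-1}X_{12}$. For $G'\in\mathcal G(h')$, the matrix $\hat G=G\operatorname{diag}(I_k,G')$ belongs to $\mathcal G(h)$. Taking a Schur complement gives

$$
\operatorname{rank}\bigl(W(h)-\hat G^{-1}X\hat G\bigr)=k+\operatorname{rank}\bigl(W(h')-G'^{-1}X'G'\bigr).
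$$

Choose $G'$ and $T$ by the induction hypothesis for $X'$. The right-hand side is then at least

$$
k+k\sum_{f\notin T}(h_f'-1)\ \ge\ k\sum_{f\notin T}(h_f-1).\qquad∎
$$

**Step 3: the polytopic model.** Since $\alpha<k/(k-1)$, we can fix a rational $\eta\in(0,1/4)$ with

$$
\alpha\Bigl(1-\frac1k+\eta\Bigr)<1-4\eta.\tag{13}
$$

Take a product system from Lemma 1, and set $h_e=\lceil1/\eta\rceil$ for every $e$. Write $W=W(h)$, let $n=km\lceil1/\eta\rceil$ be its size, and put $N=n^3$. By repeating the list of equations, we may assume that $n$ exceeds any prescribed constant.

Let $\Gamma$ be a random matrix with the zero pattern of $\mathcal G(h)$, whose other entries are independent and uniform on $\{1,\dots,\lceil2n/\eta\rceil\}$. Put $A=\Gamma W\Gamma^{-1}$ if $\Gamma$ is invertible, and $A=W$ otherwise. Let $A_1,\dots,A_N$ be independent copies of $A$, and let $\Sigma$ be the model (3) with these vertices. This construction takes randomized polynomial time.

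**Step 4: systems of value at least $1-\eta$.** Take an optimal assignment $x$. Let $X$ be diagonal, with entry $x_v$ at every index of label $v$. Then $X$ commutes with $\mathcal G(h)$. By (9), for every $i$,

$$
\operatorname{rank}(A_i-X)=\operatorname{rank}(W-X)\le n-(1-\eta)\frac nk .
$$

For $N\ge2/\eta$, equation (4) therefore gives

$$
\nu(\Sigma)\le\Bigl(1-\frac1k+\eta\Bigr)nN.\tag{14}
$$

**Step 5: systems of value at most $\eta$.** Put $\rho=\lceil(1-\eta)^2n\rceil$, and first fix $X$. The set $T$ in Lemma 2 has at most $\eta m$ elements, and $h_e-1\ge(1-\eta)h_e$. So some $G\in\mathcal G(h)$ satisfies

$$
\operatorname{rank}(GW-XG)=\operatorname{rank}(W-G^{-1}XG)\ge\rho .
$$

Choose a $\rho\times\rho$ minor of $\Gamma W-X\Gamma$ that is nonzero at $\Gamma=G$. Its product with $\det\Gamma$ is a nonzero polynomial of degree at most $2n$ in the free entries of $\Gamma$. Wherever this product is nonzero, $\operatorname{rank}(A-X)\ge\rho$. By the Schwartz–Zippel lemma, the set $\mathcal B_X=\{M:\operatorname{rank}(M-X)<\rho\}$ satisfies

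$$
\Pr[A\in\mathcal B_X]\le\eta.\tag{15}
$$

The minimizer $X$ may depend on the sample, so we need a bound that is uniform in $X$. The argument is in the spirit of the test sequences of Heintz and Schnorr [16]. It uses two known facts.

- Any $s$ polynomials of degree at most $d$ in $a$ variables have at most $\binom{sd+a}{a}\le(sd+1)^a$ zero patterns [17].
- Suppose that a family of events cuts out at most $g(s)$ subsets of any $s$ points. For $N\ge2/\eta^2$ independent samples, the probability that the frequency of some event differs from its probability by more than $\eta$ is at most $4g(2N)e^{-\eta^2N/8}$ [18].

A matrix $M$ belongs to $\mathcal B_X$ exactly when the sum of the squares of the $\rho\times\rho$ minors of $M-X$ vanishes. This is a polynomial of degree at most $2n$ in the $n^2$ entries of $X$. For the family $\{\mathcal B_X\}$ we can therefore take $g(s)=(2ns+1)^{n^2}$. The exceptional probability is at most

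$$
4(4n^4+1)^{n^2}e^{-\eta^2n^3/8},
$$

which is below $1/100$ for large $n$.

Outside this exceptional event, (15) shows that every $\mathcal B_X$ contains $A_i$ for at most $2\eta N$ indices $i$. Hence, with probability at least $0.99$,

$$
\nu(\Sigma)\ge\mu(A_1,\dots,A_N)\ge(1-2\eta)N\rho\ge(1-4\eta)nN.\tag{16}
$$

**Step 6: conclusion.** Run the $\alpha$-approximation on $\Sigma$, and compare its output with $(1-4\eta)nN$. By (13), (14) and (16), this distinguishes the two cases of Lemma 1 with probability at least $0.99\cdot\frac23=0.66$. Repetition reduces the error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
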